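# Depth-Free Douglas–Rachford Solver Layers: Optimal Decisions at Every Depth and a Barrier for Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

An unrolled Douglas–Rachford splitting (DRS) layer returns a primal decision and a primal–dual certificate. The controller in the layer of Liu and Hu is told the depth at which this output will be read. We ask whether it needs that information on strictly feasible conic programs.

For the decision, it does not. When sublevel sets are bounded, the objective drive $\beta_k=\cos^2(\log(k+1))+1/(k+1)$ gives objective error, infeasibility and fixed-point residual $O(1/k)$ at every depth $k$. The iteration uses no averaging, anchoring or momentum, and no controller has a better worst-case order.

For the certificate, the depth matters. A drive that falls and rises once gives KKT error $O(1/K)$ at a known depth $K$. However, on one strictly feasible program in $\ell^2$, every drive sequence has KKT error at least a constant times $1/(\sqrt k\log k)$ at infinitely many depths. This holds for all relaxation sequences in a compact subset of $(0,2)$.

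## 1 Introduction

A differentiable solver layer runs a fixed number of iterations of an optimization method and returns its last state. Liu and Hu (2026a) build such a layer, RCDRS, from DRS for conic linear programs (CLPs). A controller selects a relaxation $\alpha_k$ and an objective drive $\beta_k$ at each step. The scaled dual variable is left unchanged when the drive changes. The last state supplies a decision $z^K$ and a certificate $(\lambda^K,s^K)$.

The depth $K$ enters this design twice: the controller observes $k/K$, and it is trained separately for each $K$. Generalization across depths is left open. The accompanying theory gives a fixed-point residual of order $K^{-1/2}$ at best, which constant parameters already achieve without knowing $K$. It therefore does not show what knowledge of the depth is worth.

We determine this value and find that it differs between the two outputs. The table lists the best worst-case errors on strictly feasible CLPs.

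| Output | Depth $K$ known | One rollout for all depths $k$ |
|---|---|---|
| Decision | $\Theta(1/K)$ | $\Theta(1/k)$, given bounded sublevel sets |
| Certificate | $\Theta(1/K)$ | $k^{-1/2}$, up to a logarithm |

The upper bounds use two effects. Lowering the drive almost to zero removes the slow oscillations that limit constant-parameter DRS. Raising it again smoothly restores the scale of the dual variable while keeping the residual of order $1/k$. The lower bound shows that the certificate must deteriorate at some depths, whatever the controller does.

Our contributions are the following.

- We give a drive schedule that uses neither the depth nor any problem constant and attains the optimal $O(1/k)$ decision error at every iterate.
- We prove an $O(1/K)$ bound on the fixed-point residual and on all KKT diagnostics of unmodified DRS at a known depth. The underlying estimate holds for general convex problems with one Lipschitz term.
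- We show that no controller, even one that knows the instance, improves the exponent $1/2$ for the certificate at all depths.

## 2 Related Work

### 2.1 Rates for splitting methods

With constant parameters, DRS has last-iterate residual and objective error $o(k^{-1/2})$, and the exponent is sharp (Davis and Yin 2016). Averaging improves objective error and feasibility to $O(1/k)$. It does not improve the KKT residual: Chen et al. (2026) prove $\Omega(K^{-1/2})$ bounds for both the last iterate and the equal-weight average of ADMM. When one term is smooth, Liu and Hu (2026b) obtain a sharp $O(1/K)$ objective bound, but both terms of a CLP are nonsmooth.

The $O(1/k)$ last-iterate guarantees that we know in the literature for general nonsmooth problems modify the iteration. They use Halpern anchoring or inertial corrections (Lieder 2021; Kim 2021; Sun et al. 2025), or growing penalties combined with momentum (Li and Lin 2019; Tran-Dinh and Zhu 2020). These methods do not require strict feasibility. We assume it, and we change only one scalar parameter.

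### 2.2 Parameter schedules and anytime guarantees

Convergence of DRS with variable step sizes is studied by Lorenz and Tran-Dinh (2019) and Atenas et al. (2025), whose methods rescale the state when the step changes. Learned relaxations and online scalings are analyzed by Lin, Goulart and Furieri (2026) and Zhang, Gao and Udell (2026).

Step sizes alone can accelerate gradient descent (Altschuler and Parrilo 2025). Kornowski and Shamir (2024) asked whether this is possible at every iterate, and Zhang et al. (2025) showed that it is. Our question is the analogue for a splitting layer. Cosine schedules with growing periods are common in neural network training (Loshchilov and Hutter 2017).

Several ideas in our proofs have precedents. Decaying steps with a moving comparison point give sharp last-iterate bounds for the subgradient method (Zamani and Glineur 2025). The Moreau envelope serves as a potential in Davis and Drusvyatskiy (2019); we use a shifted version adapted to DRS. Reducing the objective first and the stationarity measure afterwards goes back to Nesterov (2012). We also use the interior-point mixing argument of Robinson (1975) and a standard chain construction (Nesterov 2004; Woodworth and Srebro 2016).

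## 3 Preliminaries and Problem Statement

### 3.1 CLPs and the DRS solver layer

We work in a real Hilbert space, so no constant depends on the dimension. Consider

$$\min_x\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K, \tag{1}$$

where $\mathcal K$ is a closed convex cone and $A$ is bounded with closed range. Let $\mathcal A=\{x:Ax=b\}$, let $P$ be the orthogonal projector onto $\ker A$, and let $p^\star$ be the optimal value. RCDRS normalizes the cost before iterating, so we assume $\|c\|\le1$.

In the variable $v=z+u$, the transition of Liu and Hu (2026a) starts from $v^0=0$ and reads

$$
\begin{aligned}
z^k&=\operatorname{Proj}_{\mathcal K}(v^k), & u^k&=v^k-z^k,\\
x^{k+1}&=\operatorname{Proj}_{\mathcal A}(z^k-u^k-\beta_kc), & v^{k+1}&=v^k+\alpha_kd^k.
\end{aligned}\tag{2}
$$

Here $\alpha_k\in(0,2)$ and $\beta_k>0$. The fixed-point residual is

$$d^k:=x^{k+1}-z^k=\big(\operatorname{Proj}_{\mathcal A}z^k-z^k\big)-P(u^k+\beta_kc).\tag{3}$$

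The certificate at depth $k\ge1$ consists of $s^k=-u^k/\beta_{k-1}$ and a least-squares multiplier $\lambda^k$, which satisfies $A^*\lambda^k=(I-P)(c-s^k)$. Moreau's decomposition gives $s^k\in\mathcal K^*$ and $\langle s^k,z^k\rangle=0$. The remaining errors are

$$
\begin{aligned}
r_{\rm p}^k&=\operatorname{dist}(z^k,\mathcal A), & r_{\rm obj}^k&=|\langle c,z^k\rangle-p^\star|,\\
r_{\rm d}^k&=\|A^*\lambda^k+s^k-c\|=\|P(c-s^k)\|, & r_{\rm gap}^k&=|\langle c,z^k\rangle-\langle b,\lambda^k\rangle|.
\end{aligned}
$$

These are unnormalized versions of the RCDRS diagnostics. Note that $\|Az^k-b\|\le\|A\|\,r_{\rm p}^k$.

### 3.2 Problem statement

Fix constants $0<\sigma\le R$.

**Assumption S (strict feasibility).** Problem (1) has a solution $x^\star$ with $\|x^\star\|\le R$. There is also a point $\hat x\in\mathcal A$ with $\|\hat x\|\le R$ such that $\mathcal K$ contains the closed ball of radius $\sigma$ around $\hat x$.

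**Assumption B (bounded sublevel set).** Every feasible $x$ with $\langle c,x\rangle\le p^\star+\sigma$ satisfies $\|x\|\le R$.

In finite dimension, both assumptions hold for some $R,\sigma$ whenever $\mathcal A$ meets the interior of $\mathcal K$ and the solution set is nonempty and bounded. We assume neither strict complementarity nor quadratic growth.

Define the decision error and the certificate error by

$$E_{\rm dec}^k=r_{\rm p}^k+r_{\rm obj}^k,\qquad E_{\rm kkt}^k=r_{\rm p}^k+r_{\rm d}^k+r_{\rm gap}^k.$$

A controller is *depth-free* if its actions do not depend on the depth at which the output is read. We ask for the best rates of both errors, with and without this restriction.

## 4 Methodology

### 4.1 Two drive schedules

Both schedules use $\alpha_k=1$ and an arbitrary height $\bar\beta>0$. The depth-free schedule is

$$\beta_k=\bar\beta\Big(\cos^2\big(\log(k+1)\big)+\frac1{k+1}\Big).\tag{4}$$

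For a known depth $K$ we use

$$\beta_k=\bar\beta\Big(\cos^2\frac{\pi k}{K}+\frac1K\Big).\tag{5}$$

Schedule (5) has one trough, halfway through the rollout, and ends at a peak. Schedule (4) repeats this shape on geometrically growing intervals.

### 4.2 Composite form

We analyze the schedules in a more general setting. Let $f$ be proper, closed and convex, and let $g$ be convex and $\Lambda$-Lipschitz. Suppose that $F=f+g$ attains its minimum at $x^\star$, and normalize $F(x^\star)=0$. From any $v^0$, iterate

$$
\begin{aligned}
z^k&=\operatorname{prox}_{\beta_kg}(v^k), & u^k&=v^k-z^k,\\
x^{k+1}&=\operatorname{prox}_{\beta_kf}(z^k-u^k), & v^{k+1}&=v^k+d^k,
\end{aligned}\tag{6}
$$

where again $d^k=x^{k+1}-z^k$. Put $\phi_k=f(x^{k+1})+g(z^k)$.

Under Assumption S, a slowly varying drive keeps $\|u^k\|/\beta_k$ bounded on bounded trajectories. The rollout (2) then coincides with (6) for an exact penalty $g=\Lambda\operatorname{dist}(\cdot,\mathcal K)$. The penalty appears only in the analysis.

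## 5 Theoretical Analysis

We first state the estimate for (6), then its consequences for CLPs, and finally the lower bounds. Appendix A contains all proofs.

### 5.1 The residual after a trough

**Theorem 5.1 (Residual bound for a varying drive).** Let $\beta_0,\dots,\beta_N>0$ satisfy $\frac12\le\beta_{k+1}/\beta_k\le2$. Let $0\le m\le N$ and $D\ge\|v^0-x^\star\|$, and define

$$
\varepsilon=\frac{(D+\beta_0\Lambda)^2}{2\sum_{j=0}^m\beta_j}+510\Lambda^2\sum_{j=1}^N\frac{(\beta_j-\beta_{j-1})^2}{\beta_j},
\qquad
V=\beta_m+\sum_{m<j<N}|\beta_{j+1}-2\beta_j+\beta_{j-1}|.
$$

Then the iterates of (6) satisfy, for every $m\le k\le N$,

$$\|d^k\|\le\sqrt{6V\varepsilon}+168V\Lambda,\qquad|\phi_k|\le\varepsilon+27\Lambda\|d^k\|.$$

The drive needs to be small only at the single index $m$. For schedule (5) with $\bar\beta=D/\Lambda$ and $m=\lfloor K/2\rfloor$, the theorem gives $\|d^K\|=O(D/K)$ and $F(x^{K+1})=O(\Lambda D/K)$, although the final drive is back at full height.

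### 5.2 Depth-free decisions and depth-aware certificates

In the next two theorems, $M$ depends only on $R$, $\sigma$ and $\bar\beta$.

**Theorem 5.2 (Optimal decisions at every depth).** Under Assumptions S and B, schedule (4) gives, for every $k\ge1$,

$$E_{\rm dec}^k+\|d^k\|+\beta_{k-1}\big(r_{\rm d}^k+r_{\rm gap}^k\big)\le\frac Mk.$$

Under Assumption S alone, the bound holds with right-hand side $M\log^4(k+1)/k$.

Under both assumptions, the certificate is also accurate away from the troughs. Indeed, $kE_{\rm kkt}^k$ is bounded on $\{k:|\cos\log k|\ge\delta\}$, and the complement of this set has upper density $O(\delta)$. Hence, for any function $\psi(k)\to\infty$, we have $E_{\rm kkt}^k\le\psi(k)/k$ outside a set of depths of density zero.

**Theorem 5.3 (Optimal certificates at a known depth).** Under Assumption S, schedule (5) gives

$$E_{\rm dec}^K+E_{\rm kkt}^K\le M/K.$$

More explicitly, put $H=R/\sigma$ and $\bar\beta=R/H^2$. There is an absolute constant $C$ such that, for $K\ge CH^4$,

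$$r_{\rm p}^K\le\frac{CR}K,\qquad r_{\rm d}^K\le\frac{CH^2}K,\qquad r_{\rm obj}^K+r_{\rm gap}^K\le\frac{CH^2R}K.$$

Strict feasibility cannot simply be dropped. When $c=0$ the drive has no effect, so the slow two-subspace examples of Davis and Yin (2016) apply to both schedules.

The order $1/K$ is optimal for every controller.

**Proposition 5.4 (Lower bound for decisions).** For each $K\ge1$ there is a finite-dimensional second-order cone program, satisfying Assumptions S and B with $R=3$ and $\sigma=1/\sqrt2$, on which every action sequence has

$$E_{\rm dec}^K\ge\frac1{3(K+1)}.$$

The same order follows for certificates under Assumption S. Indeed, $r_{\rm obj}^k\le r_{\rm gap}^k+Rr_{\rm d}^k+(1+2R/\sigma)r_{\rm p}^k$, as shown in Appendix A.3.

### 5.3 A barrier for depth-free certificates

The exceptional depths in the discussion of Theorem 5.2 might appear to be a defect of schedule (4). The next result shows that, under Assumption S, no controller avoids such depths.

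**Theorem 5.5 (No depth-free acceleration of certificates).** There is a CLP in $\ell^2$, satisfying Assumption S with $R=2$ and $\sigma=1/2$, with the following property. For every sequence $\beta_k>0$ and every sequence $\alpha_k$ in a compact subset of $(0,2)$,

$$\limsup_{k\to\infty}\ \sqrt k\,\log k\,\big(r_{\rm p}^k+r_{\rm d}^k\big)>0.$$

The actions may be chosen with full knowledge of the instance, and the drives need not be bounded above or away from zero. Constant parameters give $E_{\rm kkt}^k=O(k^{-1/2})$ by the classical residual bound, so $1/2$ is the exact depth-free exponent.

For continuous feedback policies, the barrier also holds in finite dimension.

**Corollary 5.6.** Consider a depth-free controller with relaxations in a compact subset of $(0,2)$. Suppose its $k$th action is a continuous function of the RCDRS residual, objective and action features observed so far. Then its worst-case value of $r_{\rm p}^k+r_{\rm d}^k$, over finite-dimensional CLPs with polyhedral cones satisfying Assumption S with $R=2$ and $\sigma=1/2$, is not $o\big(1/(\sqrt k\log k)\big)$.

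## 6 Conclusion and Limitation

On strictly feasible conic programs with bounded sublevel sets, a DRS layer can produce decisions of optimal order without knowing its depth. For certificates under strict feasibility, knowledge of the depth changes the optimal exponent from $1/2$ to $1$.

The results concern orders of convergence. The constants are large, we report no experiments, and we claim no gain at the depths $K\le20$ used by Liu and Hu (2026a). The upper bounds use $\alpha_k=1$ and drives that leave the RCDRS safeguarding envelope. We do not know whether the logarithmic factor in Theorem 5.2 is necessary without Assumption B, and the instance of Theorem 5.5 does not satisfy that assumption. Finally, the barrier concerns the readout of the current state. A solver that stores its certificate from the latest peak of (4) is not subject to it.

## Appendix A. Proofs and Auxiliary Results

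Sections A.1 and A.2 treat the composite iteration. Sections A.3 and A.4 transfer the result to CLPs, and Sections A.5 and A.6 prove the lower bounds.

We use three standard facts (Bauschke and Combettes 2017). Subdifferentials of convex functions are monotone. The subdifferential sum rule holds when one function is continuous at a point of the other's domain. The unrelaxed DRS operator is firmly nonexpansive.

### A.1 One-step inequalities

The iterates of (6) satisfy

$$u^k\in\beta_k\partial g(z^k),\qquad-(u^k+d^k)\in\beta_k\partial f(x^{k+1}),\qquad v^{k+1}=x^{k+1}+u^k.\tag{7}$$

In particular, $\|u^k\|\le\beta_k\Lambda$.

**Lemma A.1.** For every $k$ and every $y\in\operatorname{dom}f$,

$$\phi_k\ge-\Lambda\|d^k\|,\tag{8}$$

$$\beta_k\big(\phi_k-F(y)\big)\le\langle d^k,y-v^k\rangle-\|d^k\|^2,\tag{9}$$

$$\|d^{k+1}\|^2\le\|d^k\|^2-2(\beta_{k+1}-\beta_k)(\phi_{k+1}-\phi_k).\tag{10}$$

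*Proof.* The Lipschitz property gives $\phi_k\ge F(x^{k+1})-\Lambda\|d^k\|$, which proves (8). By (7), the left side of (9) is at most

$$\langle u^k,z^k-y\rangle-\langle u^k+d^k,x^{k+1}-y\rangle=\langle d^k,y-v^{k+1}\rangle,$$

and this equals the right side of (9).

For (10), let $\Delta$ denote the change from step $k$ to step $k+1$, so that $\Delta x=x^{k+2}-x^{k+1}$. The subgradient inequalities at the two steps give

$$\langle\Delta u,\Delta z\rangle\ge\Delta\beta\,\big(g(z^{k+1})-g(z^k)\big),$$

$$-\langle\Delta u+\Delta d,\Delta x\rangle\ge\Delta\beta\,\big(f(x^{k+2})-f(x^{k+1})\big).$$

Add them and use $\Delta x-\Delta z=\Delta d$ and $\Delta x+\Delta u=d^{k+1}$. The result is $\langle\Delta d,d^{k+1}\rangle\le-\Delta\beta\,\Delta\phi$. Since $2\langle\Delta d,d^{k+1}\rangle\ge\|d^{k+1}\|^2-\|d^k\|^2$, this proves (10). ∎

Inequality (10) bounds residual growth in terms of objective values. To bound the objective values, define for $\tau,\beta>0$

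$$\Psi_{\tau,\beta}(v)=\min_w\Big\{f(v-w)+g\big(v-(1+\beta/\tau)w\big)+\frac{\|w\|^2}{2\tau}\Big\}.$$

The minimum is attained by strong convexity. For $\beta=0$ this would be the Moreau envelope of $F$.

**Lemma A.2.** Let $\beta=\beta_k$, $\beta'>0$, $\tau\ge\beta/2$ and $\tau'=\tau+\beta$. Put $\omega=\beta^2/\tau$ and $\omega'=\beta'^2/\tau'$. Then

$$\Psi_{\tau,\beta}(v^{k+1})-72\Lambda^2\omega\le\Psi_{\tau',\beta'}(v^k)-72\Lambda^2\omega'+510\Lambda^2\frac{(\beta-\beta')^2}{\beta}.$$

*Proof.* Let $w$ attain $\Psi_{\tau,\beta}(v^{k+1})$. Put $y=v^{k+1}-w$ and $y'=y-(\beta/\tau)w$. Optimality gives $q\in\partial f(y)$ and $p\in\partial g(y')$ with

$$w=\tau h+\beta p,\qquad h:=p+q,\qquad\|p\|\le\Lambda.$$

In the definition of $\Psi_{\tau',\beta'}(v^k)$, replace $f$ and $g$ by the affine minorants given by $q$ and $p$, and minimize. This yields

$$\Psi_{\tau',\beta'}(v^k)\ge f(y)+g(y')-\langle h,d^k\rangle+\frac{\|w\|^2}{\tau}-\frac{\|\tau'h+\beta'p\|^2}{2\tau'}.$$

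Writing $G=\Psi_{\tau,\beta}(v^{k+1})-\Psi_{\tau',\beta'}(v^k)$ and expanding the squares, we get

$$G\le\langle h,d^k\rangle+\frac\beta2\|h\|^2+(\beta'-\beta)\langle h,p\rangle+\frac{\omega'-\omega}2\|p\|^2.\tag{11}$$

To bound the first term, let $e=u^k-\beta p$. Then $\|e\|\le2\beta\Lambda$, and

$$x^{k+1}-y=\tau h-e,\qquad z^k-y'=\tau h-e-d^k+\beta h+\omega p.$$

By (7) and monotonicity of $\partial g$ and $\partial f$,

$$
\begin{aligned}
0&\le\langle e,z^k-y'\rangle-\langle e+d^k+\beta h,\,x^{k+1}-y\rangle\\
&=\langle e,2\beta h+\omega p\rangle-\tau\langle d^k+\beta h,h\rangle.
\end{aligned}
$$

Therefore

$$\langle h,d^k\rangle\le-\beta\|h\|^2+4\omega\Lambda\|h\|+2\omega^2\Lambda^2/\beta.\tag{12}$$

Now let $\eta=|\beta'-\beta|$. Since $\tau+\beta\le3\tau$,

$$
\omega'-\omega=\frac{\beta'^2-\beta^2}{\tau+\beta}-\frac{\beta^3}{\tau(\tau+\beta)}
\le\frac{2\omega\eta+\eta^2-\omega^2/3}{\beta}\le\frac{7\eta^2-\omega^2/6}{\beta}.\tag{13}
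$$

Insert (12) and (13) into (11), and maximize over $\|h\|$:

$$G\le\frac{\Lambda^2}\beta\Big(\frac{(4\omega+\eta)^2}2+2\omega^2+\frac72\eta^2\Big)\le\frac{\Lambda^2}\beta(12\omega^2+6\eta^2).$$

Finally, (13) gives $12\omega^2/\beta\le72(\omega-\omega')+504\eta^2/\beta$, which completes the proof. ∎

### A.2 Proof of Theorem 5.1

We first show that, for $m\le k\le N$,

$$\phi_k+\frac{\|d^k\|^2}{2\beta_k}\le\varepsilon+27\Lambda\|d^k\|.\tag{14}$$

Fix $\mu>0$. Set $\beta_{-1}=\beta_0$ and

$$\tau_{k-1}=\tau:=\beta_k+\beta_k^2/\mu,\qquad\tau_{j-1}=\tau_j+\beta_j\quad(0\le j<k).$$

Then $\tau_j\ge\beta_{j+1}\ge\beta_j/2$. Also $\tau_{-1}\ge\sum_{j=0}^m\beta_j$ and $\beta_{k-1}^2/\tau\le4\mu$. The choice $w=v^0-x^\star$ gives

$$\Psi_{\tau_{-1},\beta_0}(v^0)\le\frac{(D+\beta_0\Lambda)^2}{2\tau_{-1}}.$$

Summing Lemma A.2 over the steps $j<k$ now yields

$$W:=\Psi_{\tau,\beta_{k-1}}(v^k)\le\varepsilon+288\Lambda^2\mu.$$

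Let $w$ attain $W$. By the Lipschitz property,

$$F(v^k-w)\le W+\frac{\beta_{k-1}\Lambda}{\tau}\|w\|-\frac{\|w\|^2}{2\tau}.$$

Apply (9) with $y=v^k-w$ and maximize over $\|w\|$:

$$
\begin{aligned}
\phi_k+\frac{\|d^k\|^2}{\beta_k}
&\le W+\frac\tau2\Big(\frac{\|d^k\|}{\beta_k}+\frac{\beta_{k-1}\Lambda}\tau\Big)^2\\
&\le\varepsilon+\frac{\|d^k\|^2}{2\beta_k}+2\Lambda\|d^k\|+\frac{\|d^k\|^2}{2\mu}+290\Lambda^2\mu.
\end{aligned}
$$

Taking the infimum over $\mu$ proves (14), because $2+2\sqrt{145}<27$. Together with (8), this gives the stated bound on $|\phi_k|$.

Let $r=\max_{m\le k\le N}\|d^k\|$ and $\Theta=\varepsilon+28\Lambda r$. By (8) and (14), we have $|\phi_k|\le\Theta$ on this range and $\|d^m\|^2\le2\beta_m\Theta$.

Put $\eta_j=\beta_{j+1}-\beta_j$. The ratio condition gives $|\eta_m|\le\beta_m$, so $|\eta_j|\le V$ for $m\le j<N$. For $m<k\le N$, summation by parts gives

$$
\Big|\sum_{j=m}^{k-1}\eta_j(\phi_{j+1}-\phi_j)\Big|
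=\Big|\eta_{k-1}\phi_k-\eta_m\phi_m-\sum_{m<j<k}(\eta_j-\eta_{j-1})\phi_j\Big|\le2V\Theta.
$$

Summing (10) therefore gives $r^2\le6V(\varepsilon+28\Lambda r)$. Hence $r\le\sqrt{6V\varepsilon}+168V\Lambda$. ∎

### A.3 Reduction of the conic rollout to the composite form

Let Assumption S hold, and write $\mathcal F=\mathcal A\cap\mathcal K$. Denote the unrelaxed transition with drive $\beta\ge0$ by $T_\beta$, so that $T_\beta v=T_0v-\beta Pc$. We record three consequences of strict feasibility.

*Feasible points.* For $x\in\mathcal A$, $z\in\mathcal K$ and $\delta=\|x-z\|$,

$$y:=\frac{\sigma x+\delta\hat x}{\sigma+\delta}\in\mathcal F,\qquad\|y-z\|\le\Big(1+\frac{\|z-\hat x\|}\sigma\Big)\delta.\tag{15}$$

Indeed, if $\delta>0$, then $y$ is a convex combination of $z$ and $\hat x+\sigma(x-z)/\delta\in\mathcal K$.

*The dual variable.* In one step with drive $\beta\ge0$, the vector $u$ is normal to $\mathcal K$ at $z$, and $d+u+\beta c\perp\ker A$. Hence

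$$\sigma\|u\|\le\langle u,z-\hat x\rangle=-\langle d+\beta c,x-\hat x\rangle-\langle u,d\rangle.\tag{16}$$

*A dual solution.* The sum rule gives $s^\star\in\mathcal K^*$ with $\langle s^\star,x^\star\rangle=0$ and $Ps^\star=Pc$. It satisfies

$$\sigma\|s^\star\|\le\langle s^\star,\hat x-x^\star\rangle=\langle c,\hat x-x^\star\rangle\le2R.$$

The point $x^\star-\beta s^\star$ is fixed by the nonexpansive map $T_\beta$. Compare $v^j$ with $x^\star-\beta_js^\star$ at each step. For $v^0=0$ and $\alpha_j=1$, this gives

$$\|v^k-\hat x\|\le3R+\frac{4R}\sigma\Big(\beta_0+\sum_{j<k}|\beta_{j+1}-\beta_j|\Big).\tag{17}$$

The dual solution also proves the inequality stated after Proposition 5.4. In one direction,

$$\langle c,z^k-x^\star\rangle\ge\langle c-s^\star,z^k-x^\star\rangle\ge-(1+2R/\sigma)\,r_{\rm p}^k.$$

In the other, $\langle s^k,x^\star\rangle\ge0$ gives $p^\star\ge\langle b,\lambda^k\rangle-Rr_{\rm d}^k$.

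**Lemma A.3.** Consider (2) with $\alpha_k=1$, started from any $v^0$. Suppose that $\rho\ge2R$ and $\|v^k-\hat x\|\le\rho$ for $0\le k\le N$. Put

$$\Lambda_0=36(\rho/\sigma)^2,\qquad\Lambda=\max\{\Lambda_0,\rho/\beta_0\}.$$

If $\beta_{k+1}\ge(1-1/\Lambda_0)\beta_k$ for $k<N$, then steps $0,\dots,N$ coincide with (6) for

$$f=\langle c,\cdot\rangle-p^\star+\mathbb I_{\mathcal A},\qquad g=\Lambda\operatorname{dist}(\cdot,\mathcal K),$$

where $\mathbb I_{\mathcal A}$ is the indicator function of $\mathcal A$. Moreover, $f+g$ attains its minimum value $0$ at $x^\star$.

*Proof.* Take $v$ with $\|v-\hat x\|\le\rho$, and consider one step of $T_0$. Every point of $\mathcal F$ is fixed by $T_0$. By (16),

$$\sigma\|u\|\le-\langle d,T_0v-\hat x\rangle\le\rho\|d\|.$$

Together with (15), this gives $\operatorname{dist}(v,\mathcal F)\le3(\rho/\sigma)\|d\|$. Firm nonexpansiveness gives $\operatorname{dist}^2(T_0v,\mathcal F)\le\operatorname{dist}^2(v,\mathcal F)-\|d\|^2$. Thus $\delta_k=\operatorname{dist}(v^k,\mathcal F)$ satisfies

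$$\delta_{k+1}\le(1-2/\Lambda_0)\delta_k+\beta_k.$$

We have $\delta_0\le\Lambda\beta_0$. If $\delta_k\le\Lambda\beta_k$, then $\delta_{k+1}\le(1-1/\Lambda_0)\Lambda\beta_k\le\Lambda\beta_{k+1}$. Consequently $\operatorname{dist}(v^k,\mathcal K)\le\Lambda\beta_k$ throughout, and so $\operatorname{prox}_{\beta_kg}(v^k)=\operatorname{Proj}_{\mathcal K}(v^k)$. The affine steps agree by the definition of $f$.

For $x\in\mathcal A$, apply (15) with $z=\operatorname{Proj}_{\mathcal K}x$. The inequality $\langle c,y\rangle\ge p^\star$ gives

$$\langle c,x\rangle-p^\star\ge-(2R/\sigma)\operatorname{dist}(x,\mathcal K).$$

Since $\Lambda\ge2R/\sigma$, the last claim follows. ∎

### A.4 Proofs of Theorems 5.2 and 5.3

Both schedules are built from one shape. Call $\beta_0,\dots,\beta_N$ an *$L$-valley with trough $m$* if

$$\frac{\bar\beta}{LN}\le\beta_k\le L\bar\beta,\qquad\beta_0\ge\frac{\bar\beta}L,\qquad\beta_m\le\frac{L\bar\beta}N,$$

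$$\big|\sqrt{\beta_{k+1}}-\sqrt{\beta_k}\big|\le\frac{L\sqrt{\bar\beta}}N,\qquad|\beta_{k+1}-2\beta_k+\beta_{k-1}|\le\frac{L\bar\beta}{N^2}.$$

**Lemma A.4.** Run (2) with $\alpha_k=1$ along an $L$-valley, from any $v^0$. Let $\rho\ge2R$ bound $\|v^k-\hat x\|$ for $k\le N$, and put $\Gamma=\rho+\bar\beta(\rho/\sigma)^2$. There is $C=C(L)$ such that, if $N\ge C(\rho/\sigma)^4$, then for $m<k\le N$,

$$r_{\rm p}^k\le\|d^k\|\le\frac{C\Gamma}N,\qquad r_{\rm obj}^k\le\frac{C\Gamma^2}{\bar\beta N},\qquad r_{\rm d}^k\le\frac{C\Gamma}{\beta_{k-1}N},\qquad r_{\rm gap}^k\le\frac{C\Gamma^2}{\beta_{k-1}N}.$$

*Proof.* The valley conditions give $|\sqrt{\beta_{k+1}/\beta_k}-1|\le L^{3/2}/\sqrt N$. Thus the ratio conditions of Lemma A.3 and Theorem 5.1 hold. We may take $D=2\rho$, and we have $\Lambda\le C\Gamma/\bar\beta$.

For $k\le N/(2L^{3/2})$ we have $\beta_k\ge\bar\beta/(4L)$. These indices precede $m$ once $N>4L^2$, so $\sum_{j\le m}\beta_j\ge\bar\beta N/C$. Moreover,

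$$\sum_j\frac{(\beta_j-\beta_{j-1})^2}{\beta_j}\le6\sum_j\big(\sqrt{\beta_j}-\sqrt{\beta_{j-1}}\big)^2\le\frac{6L^2\bar\beta}N,\qquad V\le\frac{2L\bar\beta}N.$$

Theorem 5.1 now gives $\|d^k\|\le C\Gamma/N$ and $|\phi_k|\le C\Gamma^2/(\bar\beta N)$.

Here $\phi_k=\langle c,x^{k+1}\rangle-p^\star$. Using (3), we obtain

$$r_{\rm p}^k\le\|d^k\|,\qquad r_{\rm obj}^k\le|\phi_k|+\|d^k\|,\qquad\beta_{k-1}r_{\rm d}^k\le\|d^k\|+|\beta_k-\beta_{k-1}|.$$

Since $\bar\beta\le\Gamma$, the first three bounds follow. Finally, complementarity gives

$$\langle c,z^k\rangle-\langle b,\lambda^k\rangle=\langle P(c-s^k),z^k\rangle-\langle(I-P)(c-s^k),d^k\rangle.\tag{18}$$

We have $\|z^k\|\le2\rho$ and $\|s^k\|\le2\Lambda$, which proves the gap bound. ∎

*Proof of Theorem 5.3.* For large $K$, the values (5) with $0\le k\le K$ form an $L$-valley with trough $\lfloor K/2\rfloor$ and an absolute $L$. The extra value $\beta_K$ does not affect the output at depth $K$.

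Both $\beta_0$ and the total variation of the drive are at most $2\bar\beta$. By (17), we may take $\rho=3R+16H\bar\beta$. Since $\beta_{K-1}\ge\bar\beta/2$, Lemma A.4 proves the first claim for large $K$. The remaining values of $K$ are absorbed into $M$, using (17) and (18).

If $\bar\beta=R/H^2$, then $\rho\le19R$ and $\Gamma\le CR$. This gives the explicit bounds. ∎

*Proof of Theorem 5.2.* All implicit constants depend only on $R$, $\sigma$ and $\bar\beta$. Write $\beta_k=\bar\beta\chi(k+1)$, where $\chi(t)=\cos^2\log t+1/t$. For $t\ge1$,

$$|\chi'(t)|\le2/t,\qquad|(\sqrt\chi)'(t)|\le2/t,\qquad|\chi''(t)|\le5/t^2.$$

Given a large $k$, choose the integer $j$ with $e^{(j+1)\pi}\le k<e^{(j+2)\pi}$. The drives from index $\lfloor e^{j\pi}\rfloor$ to index $k$ form an $L$-valley with an absolute $L$. Its trough is at $\lfloor e^{(j+1/2)\pi}\rfloor$, and its length is comparable to $k$.

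Put $\rho_k=\max\{2R,\max_{i\le k}\|v^i-\hat x\|\}$. By (17), $\rho_k=O(\log k)$. Hence Lemma A.4 applies for all large $k$, with $\Gamma=O(\log^2k)$. This proves the claim under Assumption S alone, after small $k$ are absorbed into $M$.

Now add Assumption B. Let $y^k$ be the feasible point (15) built from $x^{k+1}$ and $z^k$. By the bound just proved, for all large $k$ each of $\|d^k\|$, $\|y^k-z^k\|$ and $r_{\rm obj}^k$ is at most $\sigma/2$. Then $\langle c,y^k\rangle\le p^\star+\sigma$, so $\|y^k\|\le R$. It follows that $\|z^k\|\le3R/2$ and $\|x^{k+1}-\hat x\|\le3R$. Inequality (16) gives

$$\tfrac\sigma2\|u^k\|\le3R\big(\tfrac\sigma2+2\bar\beta\big).$$

Thus $\rho_k=O(1)$. A second application of Lemma A.4 removes the logarithms. ∎

### A.5 Proof of Proposition 5.4

Let $n=2K+2$ and $a=n^{-1/2}$. The variables are $y\in\mathbb R^n$ and $t,t'\in\mathbb R$. Put $y_i^\pm=(y_{2i-1}\pm y_{2i})/\sqrt2$ for $1\le i\le K+1$. Minimize $t$ over the cone

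$$\|y^-\|\le t,\qquad\|y^+\|\le t',$$

subject to $y_1=a$, $t'=2$ and $y_{2i}=y_{2i+1}$ for $1\le i\le K$.

The solution is $(a\mathbf 1,0,2)$. The point $(a\mathbf 1,1,2)$ is strictly feasible with margin $1/\sqrt2$. A feasible point with $t\le1/\sqrt2$ has squared norm at most $2t^2+8\le9$. Both assumptions therefore hold.

The cone projection multiplies $y^+$ and $y^-$ by scalars, so it preserves zero pairs $(y_{2i-1},y_{2i})$. The affine projection extends a support contained in the first $2k$ coordinates by at most one coordinate. By induction, the $y$-parts of $z^k$ and $u^k$ are supported on the first $2k$ coordinates, for any actions.

In particular, $z^K=(y,t,t')$ has $y_n=0$. Apply the Cauchy–Schwarz inequality to $a=(a-y_1)+\sum_{i<n}(y_i-y_{i+1})$ to obtain

$$a^2\le2n\big(t^2+(r_{\rm p}^K)^2\big).$$

Since $r_{\rm obj}^K=t$, we conclude that $E_{\rm dec}^K\ge1/(\sqrt2\,n)\ge1/(3(K+1))$. ∎

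### A.6 Proofs of Theorem 5.5 and Corollary 5.6

The instance has two oscillating blocks at each frequency $\theta_j=2^{-j}$. One block is free of the cost and can be damped early only by making the drive small. The other carries part of the cost and exposes rapid changes of the drive.

**The instance.** The variables are $t$ and $(\xi_{j\iota},y_{j\iota})$ for $j\ge2$ and $\iota\in\{0,1\}$. Consider

$$\min\ t-\frac12\sum_j\frac{y_{j1}}j\quad\text{s.t.}\quad y_{j\iota}\cos\theta_j=\Big(\xi_{j\iota}-\frac1j\Big)\sin\theta_j,\qquad\sum_{j,\iota}\frac{|y_{j\iota}|}j\le t.$$

The last constraint defines $\mathcal K$, on which the objective is at least $t/2$. The solution is $t=0$, $y=0$, $\xi_{j\iota}=1/j$. Changing $t$ to $1$ gives a strictly feasible point. Since $2\sum_{j\ge2}j^{-2}<2$, Assumption S holds with $R=2$ and $\sigma=1/2$.

To meet the normalization $\|c\|\le1$, halve the cost. This only rescales the drives and $r_{\rm d}$, so we compute with the displayed cost.

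**Block dynamics.** Let $-\gamma_k$ be the $t$-coordinate of $u^k$. Fix a block $(j,\iota)$ and write $\theta=\theta_j$, $\mathsf s=\sin\theta$ and $\mathsf c=\cos\theta$. Write its coordinates in $z^k$ as $\big((1+e_k)/j,\,y_k/j\big)$ and those in $u^k$ as $(0,u_k/j)$. Put $\nu_k=y_k+u_k$.

Since $u^k$ lies in the polar cone and is orthogonal to $z^k$,

$$|u_k|\le\gamma_k,\qquad u_ky_k=\gamma_k|y_k|.$$

Call the block *saturated* at time $k$ if $|u_k|=\gamma_k$. If it is not saturated, then $y_k=0$.

With $\zeta_k=u_k-\iota\beta_k/2$, equation (3) becomes

$$
\begin{aligned}
e_{k+1}&=e_k+\alpha_k\mathsf s\,(\mathsf c\,y_k-\mathsf s\,e_k-\mathsf c\,\zeta_k),\\
\nu_{k+1}&=\nu_k+\alpha_k(-\mathsf c^2y_k+\mathsf{sc}\,e_k-\mathsf s^2\zeta_k).
\end{aligned}\tag{19}
$$

Individual components of the two residuals give

$$|\mathsf c\,y_k-\mathsf s\,e_k|\le jr_{\rm p}^k,\qquad\mathsf s\,\Big|\frac{u_k}{\beta_{k-1}}-\frac\iota2\Big|\le jr_{\rm d}^k,\qquad\Big|\frac{\gamma_k}{\beta_{k-1}}-1\Big|\le r_{\rm d}^k.\tag{20}$$

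For the free block $\iota=0$, put $Z_k=e_k+\mathrm i\nu_k$, so that $Z_0=-1$. Its update is a relaxed DRS step that fixes the origin, so $|Z_k|$ is nonincreasing. Since $|y_k-u_k|\le|\nu_k|$, equation (19) gives

$$|e_{k+1}-e_k|\le2\theta|Z_k|.\tag{21}$$

At an unsaturated time,

$$Z_{k+1}=(1-\alpha_k\mathsf s^2+\mathrm i\,\alpha_k\mathsf{sc})\,Z_k.\tag{22}$$

This multiplier has modulus at least $\cos\theta$ and argument $\alpha_k\theta(1+O(\theta^2))$.

*Proof of Theorem 5.5.* Suppose, for a contradiction, that $r_{\rm p}^k+r_{\rm d}^k=o\big(1/(\sqrt k\log k)\big)$. By (20), $\gamma_k/\beta_{k-1}\to1$, so $\gamma_k>0$ for large $k$.

Let $I_j$ be the set of integers in $[4^{j-2},4^{j+1}]$. On $I_j$ both residuals are $o(\theta_j/j)$. Thus, for the blocks $(j,\iota)$, uniformly over $k\in I_j$ as $j\to\infty$,

$$u_k=(\iota/2+o(1))\,\gamma_k,\qquad y_k=0,\qquad e_k=o(1).\tag{23}$$

In particular, both blocks are unsaturated on $I_j$. Define $a_j=\min_{k\in I_j}|Z_k|$ for the free block at level $j$.

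**Step 1: $a_j\to0$.** By (22), $Z_k$ makes at least one full turn during $I_j$, in steps of angle $O(\theta)$, unless it is zero. At some time, therefore, $|Z_k|\le2|e_k|$. By (23), this is $o(1)$.

**Step 2: the drive varies slowly and dominates $a_j$.** We claim that, uniformly for $4^{j-1}\le k<4^j$,

$$\gamma_{k+1}/\gamma_k\to1,\qquad a_j=o(\gamma_k).\tag{24}$$

Let $S_i=\sum_{l<i}\alpha_l$ and $J=\{i:\theta|S_i-S_k|\le\pi\}$. This interval has length $O(2^j)$, so $J\subset I_j$ for large $j$.

Consider the block $\iota=1$, for which $u_i>0$ on $J$. For $i,i+1\in J$, equation (19) reads

$$e_{i+1}-e_i=-\alpha_i\mathsf s(\mathsf s\,e_i+\mathsf c\,\zeta_i),\qquad u_{i+1}-u_i=\alpha_i\mathsf s(\mathsf c\,e_i-\mathsf s\,\zeta_i).$$

These equations are homogeneous, so for this computation we normalize $\max_Ju_i=1$. By (20) and (23),

$$\zeta_i=u_i-u_{i+1}+o(1)=O(1).$$

Let $\bar e=\max_J|e_i|$. The first equation shows that $e_i$ varies by $O(1+\theta\bar e)$ on $J$. Summing the second over $J$, and using $0<u_i\le1$, gives $|e_k|=O(1+\theta\bar e)$. Hence $\bar e=O(1)$.

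It follows that $u_{i+1}-u_i=O(\theta)$, then that $\zeta_i=o(1)$, and then that $e_i=e_k+o(1)$. Consequently,

$$u_i=u_k+e_k\theta(S_i-S_k)+o(1)\qquad(i\in J).$$

Positivity at both ends of $J$ gives $\pi|e_k|\le u_k+o(1)$. Therefore $1=\max_Ju_i\le2u_k+o(1)$. With (23), this proves $\gamma_{k+1}/\gamma_k\to1$ and $\max_J\gamma_i\le3\gamma_k$.

The free block, if nonzero, turns through an angle $2\pi+o(1)$ during $J$. At some $i\in J$ it therefore satisfies $|Z_i|\le2|u_i|=o(\gamma_i)$. This proves (24).

**Step 3: $a_j$ dominates an earlier drive.** We claim that for large $j$ there is an index $k_j$ with

$$2^{j-3}\le k_j<4^{j-2},\qquad a_j\ge\gamma_{k_j}/30.\tag{25}$$

Work with the free block. At $k'=2^{j-3}$, inequality (21) and $|Z_k|\le1$ give $|e_{k'}|\ge3/4\ge|\nu_{k'}|$.

We first show that over-relaxation cannot cancel the block in one step. Put $B_k=\max\{|e_k|,\frac32\gamma_k\}$. We prove by induction that $|\nu_k|\le B_k$ for all $k\ge k'$.

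There is $\kappa<1$, independent of $j$ and $k$, with $|1-\alpha_k\mathsf c^2|\le\kappa$. By (19),

$$\nu_{k+1}=(1-\alpha_k\mathsf s^2)u_k+(1-\alpha_k\mathsf c^2)y_k+\alpha_k\mathsf{sc}\,e_k.\tag{26}$$

Using $|\nu_k|=|u_k|+|y_k|\le B_k$ and $|u_k|\le\frac23B_k$, we get

$$|\nu_{k+1}|\le\big(\tfrac23(1-\kappa)+\kappa+2\theta\big)B_k.$$

On the other hand, (21) and (24) give $B_{k+1}\ge(1-o(1))B_k$, uniformly for $k\ge k'$. This closes the induction for large $j$.

By (22), any run of at most $4^{j+1}$ unsaturated steps multiplies $|Z|$ by at least $(\cos\theta)^{4^{j+1}}$. This number tends to $e^{-2}$, so it exceeds $1/10$ for large $j$. If the block were unsaturated from $k'$ to the end of $I_j$, we would have $a_j\ge3/40$, contrary to Step 1.

Let $k=k_j$ be the last saturated time in this range. It precedes $I_j$, by (23). There are two cases.

- If $|e_k|\ge\gamma_k$, then $|\nu_k|\le\frac32|e_k|$, and (21) gives $|e_{k+1}|\ge\gamma_k/2$.
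- If $|e_k|<\gamma_k$, then $|u_k|=\gamma_k$ and $|y_k|\le\gamma_k/2$. Equation (26) gives $|\nu_{k+1}|\ge\gamma_k/3$.

In both cases $|Z_{k+1}|\ge\gamma_k/3$. All later steps up to the end of $I_j$ are unsaturated, so (25) follows.

**Step 4: contradiction.** Define $i(j)$ by $4^{i(j)-1}\le k_j<4^{i(j)}$. By (25), $i(j)<j$ and $i(j)\to\infty$. Combining (24) and (25) gives

$$a_{i(j)}=o(\gamma_{k_j})=o(a_j).$$

However, $a_j>0$ for all $j$ beyond some $j_0$, by (25), and $a_j\to0$. Hence there are arbitrarily large $j$ with $a_j\le a_i$ for all $j_0\le i<j$. Taking $i=i(j)$ gives a contradiction. ∎

*Proof of Corollary 5.6.* In the instance above, set the right-hand side and the cost to zero in all blocks with $j>n$. Those blocks remain zero during the rollout. The result is therefore the rollout of a finite-dimensional CLP with a polyhedral cone, and Assumption S holds with the same constants.

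As $n\to\infty$, the data converge in $\ell^2$ to those of the full instance. The transition, the features and the policy are continuous. By induction on $k$, the truncated rollouts and their residuals at any fixed depth converge to those of the full instance. The finite-dimensional worst case at depth $k$ is thus at least the error on the full instance, and Theorem 5.5 applies. ∎
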